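# The Query Complexity of Deterministic Clustering from Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $K$-means problem, or fixed-rate vector quantizer design, for a distribution on the unit ball of $\mathbb{R}^d$ that can be examined only through averages of functions of the algorithm's choosing. The goal is distortion within an additive $\epsilon$ of optimal. Queries are counted and computation is not.

For each fixed $K\ge2$ and small $\epsilon$, we determine the deterministic query complexity up to a constant in the exponent and a factor $d$. It is $(1/\epsilon)^{\Theta(d)}$ in each fixed dimension $d\ge250$, and $2^{\Theta(1/\sqrt\epsilon)}$ once $d\ge1/\sqrt\epsilon$. With random bits, polynomially many exact queries suffice, so randomness gives an unconditional exponential advantage. The exponent $1/\sqrt\epsilon$ also governs high-dimensional clustering with statistical queries and with local differential privacy. The upper bounds come from a structural fact: moments of degree $O(K/\sqrt\epsilon)$ determine an $\epsilon$-optimal codebook.

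## I Introduction

One can learn about a large data set by drawing individual points or by asking for totals, such as the mass and centroid of a region. Lloyd's algorithm uses only totals, as do spectral methods and the method of moments. Totals need no random bits, and they can be added across sites that will not release their points. How many of them does it take to cluster well?

Effros and Schulman [8] set out to remove random sampling from fast clustering. They close by stating a design principle: the algorithm should reach the data only through distortion queries on polyhedral regions, and its cost should be expressed in the number of those queries. Their data net has size exponential in the dimension, whereas a random sample does not. In this paper we determine what their principle costs, and show that random bits cannot be given up cheaply.

Our survey covers only the nearest work. Cohen-Addad, Saulpic and Schwiegelshohn [5] derandomize high-dimensional clustering for algorithms that read every point. Costa and Farokhnejad [6] prove a lower bound for deterministic clustering from distance queries in general metrics. Compressive clustering [10] does work from a list of averages, but its guarantee contains a bias term that need not vanish as the list grows. The locally private algorithm of Chang, Ghazi, Kumar and Manurangsi [3] projects to dimension about $\epsilon^{-2}\log K$ and pays exponentially in that dimension. Projecting instead on $\lceil K/\epsilon\rceil$ principal components [4] and laying down a grid takes $O(d^2)+2^{\tilde O(1/\epsilon)}$ queries for fixed $K$. We know of no better earlier upper bound, and of no earlier superpolynomial lower bound for attaining near-optimal distortion in this model.

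Our results are for distributions on the unit ball and additive error $\epsilon$. Put
$$\Lambda=m\ln\Big(2+\frac1{m\sqrt\epsilon}\Big),\qquad m=\min\{d,\epsilon^{-1/2}\}.$$
For fixed $K\ge2$, $d\ge250$ and small $\epsilon$, the deterministic query complexity lies between $e^{\Omega(\Lambda)}$ and $d\,e^{O(\Lambda)}$. The lower bound allows adaptive queries, arbitrary bounded functions and exact real answers. In high dimension the upper bound needs only the approximate masses of a fixed list of polyhedra. A randomized algorithm with exact answers needs only $O(K^2d\epsilon^{-2}\log(d/\epsilon))$ queries.

Randomness stops helping when the answers are noisy. For fixed $K$ and $d\ge1/\sqrt\epsilon$, statistical query algorithms and locally private protocols have complexity $2^{\Theta(1/\sqrt\epsilon)}$, up to a factor nearly linear in $d$. We also show that for fixed small $\epsilon$ and $d=2K-2$, the complexity in all three models is $K^{\Omega(\log(1/\epsilon))}$. So none of them admits a bound of the form $f(\epsilon)\,\mathrm{poly}(K,d)$.

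The square root is special to optimization. Matching $\ell$ moments fixes the mean of a general Lipschitz function only to within order $1/\ell$ [12]. An optimal codebook, however, leaves little mass near its Voronoi boundaries, and this improves the error to order $1/\ell^2$.

## II Preliminaries

Let $B$ be the closed unit ball of $\mathbb{R}^d$, let $K\ge2$, and let $0<\epsilon<1$. For a codebook $\mu=(\mu_1,\dots,\mu_K)$ and a distribution $p$ on $B$, write
$$f_\mu(x)=\min_k\|x-\mu_k\|^2,\qquad \rho(p,\mu)=\int f_\mu\,dp,\qquad \Delta(p)=\min_\mu\rho(p,\mu).$$
Projecting codewords onto $B$ never increases distortion, so we may keep them in $B$. Then $0\le f_\mu\le4$ on $B$. Call $\mu$ *$\epsilon$-optimal* if $\rho(p,\mu)\le\Delta(p)+\epsilon$. Since $\Delta(p)\le1$, our lower bounds also apply to approximation within a factor $1+\epsilon$.

An algorithm must find an $\epsilon$-optimal codebook for every $p$, with probability at least $2/3$ if it is randomized. We consider three kinds of access.

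- An *exact query* names a bounded measurable $f$ and receives $\int f\,dp$.
- A *statistical query of tolerance $\tau$* [11] names $f$ with $|f|\le1$ and receives an arbitrary number within $\tau$ of $\int f\,dp$.
- In a *locally private protocol*, $n$ users hold independent samples of $p$ and speak once each, in turn. A user's channel may depend on public coins and earlier messages. Its output laws on any two inputs must have density ratio at most $e$.

Call $p$ and $p'$ *$(\ell,\delta)$-close* if, for all $j\le\ell$ and all unit vectors $v_1,\dots,v_j$,
$$\Big|\int\prod_{i=1}^j\langle x,v_i\rangle\,d(p-p')\Big|\le\delta .$$

## III Deterministic Design of the Queries

Set $\ell=\lceil140K/\sqrt\epsilon\,\rceil$ and $\delta=(4K)^{-\ell}$. The algorithm has three steps.

1. Query, to tolerance $\tau$, the mass of each polyhedron in the family of Theorem 1.
2. Choose any distribution $p'$ on $B$ that agrees with all the answers to within $\tau$.
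3. Output an optimal codebook for $p'$.

The first step fits the model of [8]. If $\rho(A,z)=\int_A\|x-z\|^2dp$ and $v$ is a unit vector, then $2p(A)=\rho(A,v)+\rho(A,-v)-2\rho(A,0)$.

**Theorem 1** *For all $d,\ell\ge1$ and $0<\delta<1$ there are a family of $d\,(2^\ell/\delta)^{O(1)}$ polyhedra, each an intersection of at most $\ell$ halfspaces, and a number $\tau=(2^\ell/\delta)^{-O(1)}$, with the following property. If distributions $p,p'$ on $B$ satisfy $|p(A)-p'(A)|\le2\tau$ for every $A$ in the family, then they are $(\ell,\delta)$-close.*

Proof: We treat each $j\le\ell$ separately and take the union of the families. Let $T=\ln(8\cdot40^\ell/\delta)$. Draw independent standard Gaussian vectors $g_1,\dots,g_j$, and draw $t$ uniformly from the simplex $\{t\in\mathbb{R}_+^j:\sum t_i\le T\}$. Define
$$A=\{x:\langle g_i,x\rangle\ge t_i\text{ for all }i\},\qquad Y_{x,v}=\mathbf 1[x\in A]\prod_{i=1}^j\operatorname{sgn}\langle g_i,v_i\rangle,$$
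and let $M=(2\pi)^{j/2}T^j/j!\le3^\ell e^T$.

Fix $x\in B$ and put $z_i=\langle g_i,x\rangle$. The quantity $(T^j/j!)\Pr_t[x\in A]$ is at most $\prod(z_i)_+$, with equality when $\sum|z_i|\le T$. The shortfall is therefore at most $e^{-T}\prod e^{2|z_i|}$. Moreover,
$$\mathbb E\big[(z_i)_+\operatorname{sgn}\langle g_i,v_i\rangle\big]=\frac{\langle x,v_i\rangle}{\sqrt{2\pi}},\qquad \mathbb E\,e^{2|z_i|}\le2e^2 .$$
By independence,
$$\Big|M\,\mathbb EY_{x,v}-\prod_i\langle x,v_i\rangle\Big|\le40^je^{-T}\le\delta/8 .$$

Now take $n\ge d$ independent draws. By Sauer's lemma, as $x$ and $v$ vary, the vector of $n$ values of $Y_{x,v}$ takes at most $N=(enj/d)^{d(j+1)}$ forms. Symmetrization and the finite-class maximal inequality bound the expected supremum, over $x$ and $v$, of the error of the empirical mean by $2\sqrt{2\ln(2N)/n}$. This is at most $\delta/(8M)$ for some $n=d\,(2^\ell/\delta)^{O(1)}$.

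Fix draws attaining that bound, with polyhedra $A_1,\dots,A_n$. For every $v$ there are then signs $\sigma_s$ such that
$$\Big|\prod_i\langle x,v_i\rangle-\frac Mn\sum_{s=1}^n\sigma_s\mathbf 1[x\in A_s]\Big|\le\frac\delta4\qquad\text{for all }x\in B.$$
Integrating against $p-p'$ bounds the difference of moments by $\delta/2+2\tau M$. Take $\tau=\delta/(4\cdot3^\ell e^T)$. □

The family depends only on $d,\ell,\delta$. Randomness serves only to show that it exists.

## IV The Deterministic Queries are Good

We show that an optimal quantizer loses very little when its encoder sees a noisy copy of the input. A suitable noise makes the distortion nearly a polynomial, whose mean is fixed by the moments.

Let $\mu$ be optimal for $p$. Let $\kappa(x)$ be the least index of a codeword nearest to $x$, let $C_k=\kappa^{-1}(k)$, and let $w_k=p(C_k)$. For $\mu_k\ne\mu_l$, define
$$D_{kl}=\|\mu_k-\mu_l\|,\qquad e_{kl}=\frac{\mu_k-\mu_l}{D_{kl}},\qquad s_{kl}(x)=\Big\langle x-\frac{\mu_k+\mu_l}2,\ e_{kl}\Big\rangle .$$
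Then $\|x-\mu_l\|^2-\|x-\mu_k\|^2=2D_{kl}s_{kl}(x)$, and $s_{kl}\ge0$ on $C_k$.

A bound like the next one, with a small constant, is assumed as a margin condition by Levrard [13]. With a larger constant it always holds. The exchange in the proof is the one behind Hartigan's method [16].

**Lemma 1** *For $t\ge0$, the set $S=\{x\in C_k:s_{kl}(x)\le t\}$ has $p(S)\le8t(w_k+w_l)/D_{kl}$.*

Proof: Assume $p(S)>0$ and drop the subscripts $kl$. Reassign $S$ to codeword $l$, which costs at most $2Dt\,p(S)$. Then move $\mu_l$ to $\mu_l+\theta e$, where $\theta>0$. Optimality gives $\int_{C_l}(x-\mu_l)\,dp=0$, and $\langle x-\mu_l,e\rangle\ge D/2$ on $S$. The total change in distortion cannot be negative, so
$$0\le2Dt\,p(S)-\theta D\,p(S)+\theta^2(w_k+w_l).$$
Take $\theta=D\,p(S)/(2(w_k+w_l))$. □

**Lemma 2** *Let $X\sim p$. Let $N$ be an independent symmetric random vector with $\mathbb E\langle N,v\rangle^2\le\eta^2$ for all unit $v$. Then*
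$$\mathbb E\|X-\mu_{\kappa(X+N)}\|^2\le\Delta(p)+16K\eta^2 .$$

Proof: Suppose $\kappa(X)=k$ and $\kappa(X+N)=l\ne k$. Then $0\le s_{kl}(X)\le t$, where $t=-\langle N,e_{kl}\rangle$, and the excess distortion is at most $2D_{kl}t$. Given $N$, Lemma 1 bounds the contribution of this pair by $16t_+^2(w_k+w_l)$. Finally, $\mathbb Et_+^2\le\eta^2/2$ and $\sum_{k\ne l}(w_k+w_l)\le2K$. □

**Theorem 2 (Moments determine the codebook)** *Let $\ell=\lceil140K/\sqrt\epsilon\,\rceil$ and $\delta=(4K)^{-\ell}$. If distributions $p,p'$ on $B$ are $(\ell,\delta)$-close, then every optimal codebook for $p'$ is $\epsilon$-optimal for $p$.*

Proof: Put $b=8\pi\sqrt{K/\epsilon}$ and $R=b\sqrt K$, so that $\ell\ge2eR$.

*The noise.* Let $u$ be the unitary inverse Fourier transform of $\sqrt{2/b}\,\cos(\pi\omega/b)\,\mathbf 1[|\omega|\le b/2]$. By Plancherel's theorem, $\varphi=u^2$ is a symmetric probability density of variance $\pi^2/b^2=\epsilon/(64K)$, and $\|u^{(i)}\|_2\le(b/2)^i$. The Leibniz rule and Cauchy–Schwarz give $\|\varphi^{(j)}\|_1\le b^j$.

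Let $\mu$ be optimal for $p$, and choose an orthonormal basis for the span of its codewords. Let $N$ lie in that span, with independent coordinates of density $\varphi$. Define
$$g_k(x)=\Pr[\kappa(x+N)=k],\qquad a_k(x)=\|\mu_k\|^2-2\langle x,\mu_k\rangle,\qquad G=\sum_kg_ka_k .$$
Write $\tilde\rho(p,\mu)$ and $\tilde\Delta(p)$ for $\rho(p,\mu)$ and $\Delta(p)$ less $\int\|x\|^2dp$. We have $G(x)\ge f_\mu(x)-\|x\|^2$ everywhere. Together with Lemma 2, this gives
$$\tilde\rho(p',\mu)\le\int G\,dp',\qquad \int G\,dp\le\tilde\Delta(p)+\epsilon/4. \tag{1}$$

*The polynomial.* Each $g_k$ depends only on the vector $z$ of the at most $K$ coordinates of $x$ in our basis. It is the convolution of the indicator of a cell with the density of $N$. The cells are disjoint, so $\sum_k|\partial^\alpha g_k|\le b^{|\alpha|}$ for every multi-index $\alpha$.

Let $P_k$ be the Taylor polynomial of $g_k$ at $0$ of degree $\ell-1$. On $B$ we have $\|z\|_1\le\sqrt K$, and hence
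$$\sum_k|g_k-P_k|\le R^\ell/\ell!\le2^{-\ell}.$$
The absolute values of the coefficients of all the $P_k$ sum to at most $\sum_{j<\ell}(Kb)^j/j!\le K^{\ell/2}e^R$.

Thus $\sum_kP_ka_k$ is within $3\cdot2^{-\ell}$ of $G$ on $B$. It is a combination of products of at most $\ell$ unit linear forms, with total absolute coefficient at most $3K^{\ell/2}e^R$. Consequently
$$\Big|\int G\,d(p-p')\Big|\le6\cdot2^{-\ell}+3\delta K^{\ell/2}e^R\le9\cdot2^{-\ell}\le\epsilon/4. \tag{2}$$

*The comparison.* By (1) and (2), $\tilde\Delta(p')\le\tilde\rho(p',\mu)\le\tilde\Delta(p)+\epsilon/2$. Let $\mu'$ be optimal for $p'$. The same argument with $p$ and $p'$ exchanged gives
$$\tilde\rho(p,\mu')\le\tilde\Delta(p')+\epsilon/2\le\tilde\Delta(p)+\epsilon .\qquad\square$$

## V Fewer Queries Do Not Suffice

We start from a distribution with many equally good codebooks and perturb it in favor of one of them. The perturbations are nearly orthogonal, so a short list of queries misses most of them.

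### Hiding a Perturbation

Let $p_0$ be a distribution on a space $\Omega$ equipped with a measurable map into $B$. Through this map we regard distributions on $\Omega$ as inputs, and queries as functions on $\Omega$. Inner products and norms of functions are taken with respect to $p_0$.

An *$(\epsilon,\lambda)$-hard family* consists of functions $h_y$, indexed by a random $y$, with $\int h_y\,dp_0=0$ and $|h_y|\le1/2$. Writing $p_y=(1+h_y)p_0$, we require
$$\Delta(p_y)\le\Delta(p_0)-2\epsilon\ \text{ for all }y,\qquad \mathbb E\langle h_y,h_{y'}\rangle^2\le\lambda^2,$$
where $y'$ is an independent copy of $y$.

Parts (ii) and (iii) of the next lemma are standard correlation arguments (compare [9]). Part (i) needs more, since an exact answer reveals even a tiny correlation.

**Lemma 3** *Suppose an $(\epsilon,\lambda)$-hard family exists.*

*(i) A correct deterministic algorithm making at most $Q$ exact queries has $Q+1>\epsilon\lambda^{-1/3}/26$.*

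*(ii) A randomized algorithm making $Q$ statistical queries of tolerance $\tau$ has worst-case success probability at most $16\lambda/\epsilon^2+Q\lambda/\tau^2$.*

*(iii) A locally private protocol with $n$ users has worst-case success probability at most $16\lambda/\epsilon^2+\sqrt{2n\lambda}$.*

Proof: Cauchy–Schwarz gives, for every $f$,
$$\mathbb E\langle h_y,f\rangle^2=\langle\mathbb E\,h_y\otimes h_y,\ f\otimes f\rangle\le\lambda\|f\|_2^2. \tag{3}$$
If $\mu$ is $\epsilon$-optimal for $p_y$, then $\langle h_y,f_\mu\rangle\le-\epsilon$. By (3), a fixed $\mu$ is therefore $\epsilon$-optimal for $p_y$ with probability at most $16\lambda/\epsilon^2$.

(i) Run the algorithm on $p_0$, and let $\mu$ be its output. Let $V\subseteq L_1(p_0)$ be spanned by its queries and the constant $1$, and let $q=\dim V\le Q+1$. Put $\beta=\epsilon/16$. If the claim fails, then $4\lambda q^3\le\beta^3$.

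By Auerbach's lemma, $V$ has a basis $u_1,\dots,u_q$ with $\|u_i\|_1=1$ in which every $v=\sum c_iu_i$ satisfies $\max|c_i|\le\|v\|_1$. Let $F=\{\sum|u_i|\le q/\beta\}$. Then $p_0(F^c)\le\beta$ and $\|u_i\mathbf 1_F\|_2^2\le q/\beta$. By (3), some $y$ satisfies
$$|\langle h_y,f_\mu\rangle|+\sum_i|\langle h_y\mathbf 1_F,u_i\rangle|\le4\sqrt\lambda+q\sqrt{\lambda q/\beta}\le2\sqrt{\lambda q^3/\beta}\le\beta .$$

The functional $v\mapsto\langle h_y\mathbf 1_F,v\rangle$ thus has norm at most $\beta$ on $V$. By the Hahn–Banach theorem it is represented by a function $r$ with $|r|\le\beta$. Let $h=h_y\mathbf 1_F-r$ and $p=(1+h)p_0$. Since $|h|<1$ and $h$ is orthogonal to $V$, $p$ is a distribution on which the algorithm receives the same answers. It again outputs $\mu$.

Now $\|h-h_y\|_1\le3\beta/2$, so distortions under $p$ and $p_y$ differ by at most $6\beta$. Hence
$$\rho(p,\mu)\ge\Delta(p_0)-7\beta,\qquad \Delta(p)\le\Delta(p_0)-2\epsilon+6\beta .$$
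The difference exceeds $\epsilon$, so the algorithm is incorrect.

(ii) Fix the coins, draw $y$, and answer as for $p_0$ whenever that is allowed. By (3), the run on $p_y$ departs from the run on $p_0$ with probability at most $Q\lambda/\tau^2$.

(iii) Fix a user and the preceding transcript. Let $W_z(x)$ be the density of the message $z$ on input $x$, relative to the law of the message under $p_0$. Then $W_z\le e$ and $\int W_z\,dp_0=1$, so $\|W_z\|_2^2\le e$.

Under $p_y$ the message has density $1+a(z)$, where $a(z)=\langle h_y,W_z\rangle$ has mean zero and $|a|\le1/2$. Since $-\ln(1+a)\le-a+a^2$, the divergence of the $p_0$-law from the $p_y$-law is at most $\mathbb E_za(z)^2$. By (3), its mean over $y$ is at most $e\lambda$. The chain rule and Pinsker's inequality now bound the mean total variation distance between the two transcript laws by $\sqrt{en\lambda/2}\le\sqrt{2n\lambda}$. □

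### A Hard Family for Fixed $K$

We modulate a Gaussian periodically along a hidden direction. This device comes from lower bounds in learning theory [2, 7, 15]. Here the point is that the modulation changes which codebooks are near-optimal.

**Lemma 4** *Fix $K\ge2$. For all small enough $\epsilon$ and all $d\ge250$, there is an $(\epsilon,e^{-H/8})$-hard family with $H=\Omega(\Lambda)$ and $H\ge50\ln(1/\epsilon)$.*

Proof: Set
$$t=\frac1{160K^{3/2}\sqrt\epsilon},\qquad d'=\min\{d,\lfloor t/4\rfloor\},\qquad a=\sqrt{d'/t}\le\frac12,\qquad H=d'\ln\frac1a .$$
The function $(s/2)\ln(t/s)$ increases for $s\le t/4$. So for small $\epsilon$ we have $H\ge125\ln(t/250)\ge50\ln(1/\epsilon)$. If $d'=d$, then $H=(d/2)\ln(t/d)$ with $t/d\ge4$. Otherwise $H=\Omega(t)$, while $\Lambda\le(\ln3)/\sqrt\epsilon$ always. In both cases $H=\Omega(\Lambda)$.

Put $L^2=H/a^2\le e^{2H}$ and $S^2=32H$. Let $p_0$ be the law of a standard Gaussian $Z\in\mathbb{R}^{d'}$. Map $Z$ to $Z/S$ if $\|Z\|\le S$, and to $0$ otherwise. For a uniformly random unit vector $y$, let
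$$h_y(Z)=-\tfrac14\big(\cos(L\langle Z,y\rangle)-e^{-L^2/2}\big).$$

*Correlations.* With $c=\langle y,y'\rangle$, the Gaussian characteristic function gives
$$0\le16\langle h_y,h_{y'}\rangle=e^{-L^2}\big(\cosh(L^2c)-1\big)\le e^{-L^2(1-|c|)}.$$
The spherical cap bound $\Pr[1-c^2\le s^2]\le s^{d'-1}$ gives
$$\Pr[1-|c|\le a^2]\le(\sqrt2a)^{d'-1}\le e^{-H/4}.$$
Therefore $\mathbb E\langle h_y,h_{y'}\rangle^2\le(e^{-H/4}+e^{-2H})/256\le e^{-H/4}$.

*Two codewords.* We measure distortion in the units of $Z$. Under $p_0$ or $p_y$, truncation changes the distortion of any codebook in the ball of radius $S$ by at most
$$6\,\mathbb E\big[\|Z\|^2\mathbf 1[\|Z\|>S]\big]\le48e^{-S^2/8}\,\mathbb E\,e^{\|Z\|^2/4}\le48e^{-7H/2}=o(L^{-2}).$$
So we may ignore it.

Two cells are separated by a hyperplane, and their Gaussian centroids lie on its normal through the origin. The optimum for $p_0$ thus reduces to the two-level scalar Gaussian quantizer, whose optimal distortion is $1-2/\pi$ [14, 17]. It follows that the codebook $\mu_y=\pm\sqrt{2/\pi}\,y$ is optimal for $p_0$, for every $y$. Its distortion function is
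$$f_{\mu_y}(Z)=\|Z\|^2+2/\pi-2\sqrt{2/\pi}\,|\langle Z,y\rangle| .$$
Two integrations by parts give $\int_0^\infty ze^{-z^2/2}\cos(Lz)\,dz=-(1+o(1))/L^2$. Also $\langle h_y,\|Z\|^2\rangle=L^2e^{-L^2/2}/4$. Hence
$$\langle h_y,f_{\mu_y}\rangle=-\frac{1+o(1)}{\pi L^2}.$$
Back in the unit ball, the two-codeword optimum for $p_y$ is therefore below that for $p_0$ by at least
$$\frac1{4L^2S^2}=\frac{a^2}{128H^2}\ge\frac1{128t^2}=200K^3\epsilon, \tag{4}$$
where we used $H/a\le d'/a^2=t$. This settles $K=2$.

*More codewords.* Shrink the instance by the factor $s=1/(10K)$. Add atoms at $(i/K)e_1$ for $1\le i\le K-2$, and give the shrunken instance and each atom weight $1/(K-1)$. Extend $h_y$ by zero, which only decreases the correlations.

An optimal codebook has distortion at most $s^2/(K-1)$. It therefore has a codeword within $s$ of each atom, and another within $2s$ of the origin. The latter is nearer to every point of the shrunken instance than any of the former, so at most two codewords serve that instance. The gap (4) is thus multiplied by $s^2/(K-1)$, and remains at least $2\epsilon$. □

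### A Hard Family for Fixed $\epsilon$

**Lemma 5** *Fix $\epsilon\le2^{-18}$ and let $r=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. For large $K$ and $d=2K-2$ there is an $(\epsilon,O(K^{-r/2}))$-hard family.*

Proof: Let $p_0$ be uniform on tuples $(i_1,\dots,i_r)\in[d]^r$. Put $x=\sum_je_{i_j}$, and map the tuple to $x/r\in B$. Let $y\in\{\pm1\}^d$ be uniform subject to $\sum y_i=0$, and set $h_y=-\frac12\prod_jy_{i_j}$. Then $\langle h_y,h_{y'}\rangle=\frac14(\langle y,y'\rangle/d)^r$. By Hoeffding's inequality for sampling without replacement, this has second moment $O(d^{-r})$.

In the units of $x$, call $\max_k(2\langle x,\mu_k\rangle-\|\mu_k\|^2)$ the *saving* at $x$. It is at most $r^2$. Since $\|x\|^2=r$ except with probability $O(1/d)$, distortion is $r+o(1)$ minus the mean saving, under both $p_0$ and $p_y$.

For $p_y$, use the codebook $\{0\}\cup\{e_i:y_i=-1\}$. Its saving is nonnegative, and is at least $1$ unless every $y_{i_j}=1$. Its mean saving is thus at least $1-2^{-r-1}$.

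For $p_0$, we may assume that the codewords lie in the convex hull of the data. Each then has at most $rd^{1/4}$ coordinates exceeding $d^{-1/4}$. The probability that two entries of the tuple are such coordinates of one codeword is $O(d^{-1/2})$. Outside this event the saving is at most $\max_jv_{i_j}+2rd^{-1/4}$, where
$$v_i=\max_k\,(2\mu_{k,i}-\|\mu_k\|^2)_+\le\max_k\frac{\mu_{k,i}^2}{\|\mu_k\|^2}.$$
Thus $v_i\le1$ and $\sum v_i\le K$. Let $F(s)$ be the fraction of indices with $v_i>s$. Jensen's inequality gives
$$\mathbb E\max_jv_{i_j}=\int_0^1\big(1-(1-F(s))^r\big)\,ds\le1-(1-K/d)^r=1-2^{-r}+o(1).$$
Hence $\Delta(p_0)-\Delta(p_y)\ge(2^{-r-1}-o(1))/r^2$. This exceeds $2\epsilon$, because $r\ge9$ gives $\epsilon\le2^{-2r}\le2^{-r}/(5r^2)$. □

## VI Complexity

In the next two theorems $K\ge2$ is fixed, $\epsilon$ is sufficiently small, and the implied constants may depend on $K$.

**Theorem 3 (Exact queries)** *For $d\ge250$, the number of exact queries that a deterministic algorithm needs to find an $\epsilon$-optimal codebook is at least $e^{\Omega(\Lambda)}$ and at most $d\,e^{O(\Lambda)}$. A randomized algorithm needs only $O(K^2d\epsilon^{-2}\log(d/\epsilon))$.*

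Proof: Lemmas 3(i) and 4 give $Q+1>\epsilon e^{H/24}/26=e^{\Omega(H)}$, which is the lower bound.

By Theorems 1 and 2, the algorithm of Section III is correct and makes $d\,K^{O(K/\sqrt\epsilon)}$ queries. This is the upper bound for $d\ge\epsilon^{-1/2}$. For smaller $d$, query every monomial of degree at most $\ell$, choose $p'$ with exactly those moments, and apply Theorem 2. The number of queries is $\binom{d+\ell}d\le(e(1+\ell/d))^d=e^{O(\Lambda)}$.

A randomized algorithm can sample from $p$ to within distance $\epsilon/32$ by repeatedly halving a box and choosing a half in proportion to its mass. Each sample takes $O(d\log(d/\epsilon))$ queries, and the rounding changes every distortion by at most $\epsilon/8$. An optimal codebook for $n$ samples from a distribution on the unit ball has expected excess distortion $O(K/\sqrt n)$ [1]. So $O(K^2/\epsilon^2)$ samples suffice. □

Taking $d=\lceil\epsilon^{-1/2}\rceil$ shows that the degree in Theorem 2 has the optimal order in $\epsilon$. There are only $e^{o(d)}$ monomials of degree $o(d)$.

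**Theorem 4 (Noisy queries)** *Let $d\ge\epsilon^{-1/2}$. A statistical query algorithm that finds an $\epsilon$-optimal codebook has $Q/\tau^2\ge2^{\Omega(1/\sqrt\epsilon)}$, and $d\,2^{O(1/\sqrt\epsilon)}$ is attainable. A locally private protocol needs $2^{\Omega(1/\sqrt\epsilon)}$ users, and $d\log d\cdot2^{O(1/\sqrt\epsilon)}$ suffice without interaction.*

Proof: In Lemma 4, $\lambda/\epsilon^2\to0$ as $\epsilon\to0$. So Lemma 3(ii) and (iii) bound $Q/\tau^2$ and $n$ below by $\Omega(1/\lambda)$. The algorithm of Section III is already a statistical query algorithm with the stated cost. To make it private, assign $O(\tau^{-2}\log Q)$ users to each of its $Q$ polyhedra, and have each user report membership by randomized response. □

**Theorem 5 (Many codewords)** *Fix $\epsilon\le2^{-18}$, and let $r=\lfloor\frac12\log_2(1/\epsilon)\rfloor$ and $d=2K-2$. As $K\to\infty$, finding an $\epsilon$-optimal codebook takes $\Omega(K^{r/6})$ exact queries deterministically, $Q/\tau^2=\Omega(K^{r/2})$ with statistical queries, and $\Omega(K^{r/2})$ users under local privacy.*

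Proof: Combine Lemmas 3 and 5. □

In particular, the exponent of $K$ in the error bound of [3] must grow as the approximation factor approaches $1$, even if sequential interaction is allowed.

Comment: The deterministic lower bounds cover the queries of [8], including the one that sweeps a wall until a region reaches a prescribed distortion. The proof of Lemma 3(i) uses only that the answers given for $p_0$ remain valid for any $p$ agreeing with $p_0$ on a short list of integrals. A distortion answer is determined by the integrals of $1$, $x$ and $\|x\|^2$ over the region. The stopping position of a sweep is confirmed by the same integrals over the region with and without its moving walls. The resulting loss is linear in the dimension of the hard instance, and leaves bounds of the form $e^{\Omega(\Lambda)}$ and $K^{\Omega(\log(1/\epsilon))}$.

These lower bounds also hold for finite weighted training sets. By Carathéodory's theorem, the distribution built in Lemma 3(i) can be replaced by one on $Q+3$ points. The replacement preserves the $Q$ answers, the distortion of the algorithm's output, and the distortion of the better codebook.

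Two questions are left open. Our bounds match only for fixed $K$, so the joint dependence on $K$ and $\epsilon$ is not determined. Our upper bounds are additive, and we do not know whether the exponent $1/\sqrt\epsilon$ can be attained for a factor $1+\epsilon$ when $\Delta(p)$ is very small.
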